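# THE PRICE OF PIVOTAL ESTIMATION OF NONPARAMETRIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. An estimator of a regression function is pivotal if it does not use the noise level $\sigma$. The $\sqrt{\text{LASSO}}$ and its successors have shown, one model at a time, that pivotal estimators can match estimators that know $\sigma$. This work determines when that is possible.

We consider an arbitrary class of functions, an arbitrary known design distribution, and errors restricted only by moments. We give a necessary and sufficient condition under which an oracle inequality that is attainable with known $\sigma$ remains attainable, up to constants, without it. Pivotality is essentially free if the errors have bounded conditional variance, or are symmetric with finite variance. For skewed heteroscedastic errors it can cost a power of $n$.

We compute the cost under $q\ge2$ unconditional moments. In sparse trigonometric regression with sparsity at most $\bar s$, the optimal pivotal rate is $\sigma\sqrt{s\log p/n}+\sigma\sqrt{\bar s}(\log p/n)^{1-1/q}$. The second term disappears if either $s$ or $\sigma$ is known. Pivotal adaptation to Sobolev smoothness in $[\nu_0,\nu_1]$ is possible, up to logarithms, if and only if $\nu_1\le q\nu_0/2$, and we find the exact exponent of the loss otherwise.

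Finally, with a fixed design, we show that $\sqrt{\text{LASSO}}$ pays a price of this kind, and that no estimator sharing its exact recovery property pays less in the worst case.

## 1. Introduction

We study the estimation of a function $f$ from the observations

$$y_i=f(z_i)+\epsilon_i,\qquad \mathrm E[\epsilon_i\mid z_i]=0,\qquad i=1,\dots,n,\tag{1.1}$$

where the size of the errors is measured by a parameter $\sigma$. Most adaptive procedures balance fit against complexity, and the right balance depends on $\sigma$. For a dictionary $x_i=x(z_i)\in\mathbb R^p$, the LASSO reaches the rate $\sigma\sqrt{s\log p/n}$ on $s$-sparse functions with a penalty proportional to $\sigma$ [5]. Belloni, Chernozhukov and Wang [3, 4] showed that the $\sqrt{\text{LASSO}}$,

$$\hat\beta\in\arg\min_\beta\ \sqrt{\mathbb E_n[(y_i-x_i'\beta)^2]}+\frac\lambda n\|\beta\|_1,\tag{1.2}$$

reaches the same rate with a penalty that does not involve $\sigma$. Here $\mathbb E_n$ is the average over $i$. They also identified two extreme cases: the estimator is exact when there is no noise, and it can be consistent when the variance is infinite.

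Pivotal estimators have since been developed for other penalties, sharper rates and heavier tails [10, 12, 21, 22, 23, 24]. For Gaussian errors, ignorance of $\sigma$ is free as long as the models are small relative to $n$ [2], and is costly in ultra-high dimension [27]. Optimal rates in a given model under weak moment conditions have also been studied extensively [18, 19, 25]. These works leave a general question open. Given an oracle inequality that can be attained when $\sigma$ is known, can it be attained when $\sigma$ is unknown?

Our first contribution is an answer to this question. Consider an oracle inequality with remainder $R(g,\sigma)$ at the approximating function $g$. Suppose, for example, that $\mathrm E|\epsilon_i|^q\le\sigma^q$ and that the confidence level is $1-\alpha$. The inequality has a pivotal version if and only if

$$\|g-g'\|_2\lesssim R(g,\sigma)+R(g',0)\tag{1.3}$$

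whenever $g-g'$, after a small relative perturbation in $L_2$, has $L_1$ norm of order at most $\sigma(\log(1/\alpha)/n)^{1-1/q}$. We impose no boundedness, convexity, entropy or norm-equivalence assumption on the model. The sufficiency proof converts any estimator that uses $\sigma$ into one that does not.

Our second contribution is the exact price of pivotality in sparse models and in smoothness classes. The price arises far from ultra-high dimension, and with orthonormal bounded regressors. With only a finite variance, it removes all the benefit of adaptation to sparsity: a pivotal estimator that handles sparsity $\bar s$ has the error of sparsity $\bar s$ even at $f=0$.

Our third contribution concerns (1.2) itself, with a fixed design. We bound its error under independent heteroscedastic noise, and show that the term by which it exceeds the LASSO bound is forced by exact recovery.

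There is no conflict with [4], where moment conditions on the standardized errors make $\sigma$ estimable. We ask what happens when a moment bound is the only assumption.

Several of our tools are classical. Rare observations that offset a shift in the mean go back to Bahadur and Savage [1]. For a scalar mean, Devroye, Lerasle, Lugosi and Oliveira [14] showed that an unknown variance prevents adaptation to the confidence level; see also [8, 11]. Here the confidence level is given, and the obstruction is the geometry of the model. Moduli of continuity describe adaptation for linear functionals [7] and the effect of contamination [9]. Selection by pairwise tests is due to Le Cam [16] and Birgé [6], and our bounded test functions are related to the Scheffé tests of [15]. To our knowledge, the criterion (1.3), the test that attains it, and the resulting rates are new.

The general theory has three limitations. It takes the design distribution as known. It multiplies the sample size by a constant. It also depends doubly logarithmically on the range of noise levels, although this dependence is absent from our applications.

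## 2. Nonparametric Regression Model

Except in Section 5, the pairs $(z_i,y_i)$ are i.i.d., $z_i$ has a known law $P$, and $f\in L_2(P)$. We write $\|\cdot\|_t$ for the $L_t(P)$ norm, $\|\cdot\|=\|\cdot\|_2$, and $[w]_u=\max\{-u,\min\{w,u\}\}$.

### 2.1. Conditions on the Noise.

Fix exponents $1<q<\infty$ and $q\le r\le\infty$ with $1/q-1/r\le1/2$.

**Condition N($\sigma$).** *We have $\mathrm E[\epsilon\mid z]=0$, and $v(z):=(\mathrm E[|\epsilon|^q\mid z])^{1/q}$ satisfies $\|v\|_r\le\sigma$.*

The exponent $q$ controls the tails and $r$ controls heteroscedasticity. For $r=q$ the bound reads $\mathrm E|\epsilon|^q\le\sigma^q$. For $(q,r)=(2,\infty)$ it says that the conditional variance is at most $\sigma^2$.

Given $\alpha\in[e^{-n},1/8]$, define

$$\frac1t=1-\frac1q+\frac1r,\qquad \delta=\frac{\log(1/(4\alpha))}{6n},\qquad b(\sigma)=\frac\sigma2\,\delta^{1-1/q}.\tag{2.4}$$

Then $t\in[1,2]$, $\delta\le1/4$ and $\delta\ge\log(1/\alpha)/(18n)$.

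### 2.2. Oracle Inequalities.

A *model* is a nonempty set $\mathcal F\subset L_2(P)$. A *remainder* is a function $R:\mathcal F\times[0,\infty)\to[0,\infty]$ that is nondecreasing in its second argument. The oracle bound is

$$B(f,\sigma)=\inf_{g\in\mathcal F}\{\|f-g\|+R(g,\sigma)\}.\tag{2.5}$$

An estimator $\hat f$ *attains $R$ at level $\sigma$ with constants $(A,\alpha)$*, where $A\ge1$, if

$$\Pr\big(\|\hat f-f\|>A\,B(f,\sigma)\big)\le\alpha\tag{2.6}$$

for every $f\in L_2(P)$ and every noise satisfying N($\sigma$).

**Condition K.** *For each $\sigma\ge0$, some estimator based on $n$ observations, possibly depending on $\sigma$, attains $R$ at level $\sigma$ with constants $(A,\alpha)$.*

Our question is when a single estimator can serve at all levels. We assume that $L_2(P)$ is separable and that the infimum in (2.5) is attained when it is zero. A minimizer up to a factor of two can then be chosen measurably.

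## 3. Necessary and Sufficient Condition for Pivotality

For $\eta\in(0,1)$ and $h\in L_2(P)$, let

$$D_\eta(h)=\min\{\|m\|_t:\ \|h-m\|\le\eta\|h\|\}.\tag{3.7}$$

The minimum exists by weak compactness. When $t<2$, the ratio $D_\eta(h)/\|h\|$ is small if almost all of the energy of $h$ lies on a set of small probability.

**Condition PIV($\eta,K$).** *For all $g,g'\in\mathcal F$ and $\sigma\ge0$,*

$$D_\eta(g-g')\le b(\sigma)\quad\Longrightarrow\quad\|g-g'\|\le K\{R(g,\sigma)+R(g',0)\}.\tag{3.8}$$

The condition becomes weaker as $\eta$ decreases or $K$ increases.

### 3.1. Necessity.

Noise with mean zero can coincide, on the whole sample, with any function of $L_t$ norm at most $b(\sigma)$. An estimator that does not know $\sigma$ must decide whether to fit that function.

**Theorem 1** (Necessity).

*(i) Let $\|f_1-f_0\|_t\le b(\sigma)$. Suppose that, with probability at least $1-\alpha$, an estimator has error at most $e_0$ at $f_0$ under every noise satisfying N($\sigma$), and error at most $e_1$ at $f_1$ without noise. Then $e_0+e_1\ge\|f_1-f_0\|$.*

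*(ii) If one estimator attains $R$ at the levels $0$ and $\sigma$ with constants $(A,\alpha)$, then (3.8) holds at that $\sigma$ with $\eta=1/(4A)$ and $K=2A$.*

### 3.2. A Pivotal Selection Rule.

Assume Conditions K and PIV($\eta,K$). Without loss of generality, $\eta\le1/(4A)$ and $K\ge2A$. We select among given functions $g_1,\dots,g_M\in\mathcal F$ using $N$ observations.

Consider a pair at distance $a=\|g_j-g_l\|$, and put

$$I_j=\{\sigma\ge0:R(g_j,\sigma)<a/(2K)\},\qquad I_l=\{\sigma\ge0:R(g_l,\sigma)<a/(2K)\}.$$

If exactly one of these sets is nonempty, the corresponding function wins. If both are empty, the smaller index wins.

Otherwise the sets are nested intervals containing zero. Let $g$ be the function with the larger interval and $g'$ the other one, breaking ties by index. Put $h=g-g'$, choose $u>0$ such that $\|[h]_u\|=\eta a$, and define

$$\varphi=\frac{[h]_u}u,\qquad\mu=\|\varphi\|^2,\qquad S=\int h\varphi\,dP,\qquad\tau=\frac{\Lambda S}\delta,\tag{3.9}$$

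where $\Lambda$ is a large constant depending only on $\eta$ and $q$. The function $g$ wins if

$$\frac1N\sum_{i=1}^N\Big(\psi_i+\frac{\psi_i^2}\tau\Big)>\frac S2,\qquad\psi_i=\big[(y_i-g'(z_i))\varphi(z_i)\big]_\tau,\tag{3.10}$$

and otherwise $g'$ wins. The linear term detects a shift towards $g$. The quadratic term detects noise that is too large for $g'$ to be a good candidate.

Finally, let $d_j$ be the largest distance from $g_j$ to a function that beats it, with $d_j=0$ if there is none. Select $\hat\jmath\in\arg\min_jd_j$.

### 3.3. Analysis of the Selection Rule.

In this subsection, $c$ and $C$ depend only on $A,K,\eta,q$.

**Theorem 2** (Pivotal Selection). *Assume Conditions K and PIV($\eta,K$). For every $f\in L_2(P)$, every $\sigma\ge0$ and every noise satisfying N($\sigma$), with probability at least $1-Me^{-cN\delta}$,*

$$\|g_{\hat\jmath}-f\|\le C\min_{j\le M}\{\|g_j-f\|+R(g_j,\sigma)\}.$$

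**Theorem 3** (Sufficiency). *Assume Conditions K and PIV($\eta,K$), and let $0\le\sigma_1<\dots<\sigma_J$. There is a single estimator with values in $\mathcal F$ that attains $R$ at all of these levels with constants $(C,2\alpha)$. It uses at most*

$$Cn\Big(1+\frac{\log J}{\log(1/\alpha)}\Big)$$

*observations.*

Dyadic levels give the remainder $R(g,2\sigma)$ for every $\sigma\in[\sigma_{\min},\sigma_{\max}]$. The sample size remains of order $n$ even if $\sigma_{\max}/\sigma_{\min}=e^{1/\alpha}$.

Theorems 1 and 3 identify the price of pivotality as the modulus

$$\omega_\eta(g,\sigma)=\sup\{\|g-g'\|:\ g'\in\mathcal F,\ D_\eta(g-g')\le b(\sigma)\}.$$

**Corollary 1** (The Price). *Under Condition K, the remainder $R+\omega_\eta$ satisfies the conclusion of Theorem 3 for every $\eta\in(0,1)$. Conversely, suppose that one estimator attains a remainder $R'$ at all levels with constants $(A,\alpha)$, and that $R'(\cdot,0)=0$. Then $R'\ge\omega_{1/(4A)}/(2A)$.*

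In the following cases the price is at most the error of estimating a scalar mean.

**Corollary 2** (Bounded Conditional Variance and Norm Equivalence).

*(i) If $(q,r)=(2,\infty)$, then $\omega_{1/2}(g,\sigma)\le\sigma\sqrt\delta$ for every model.*

*(ii) If $\|g-g'\|\le L\|g-g'\|_1$ on $\mathcal F$, where $L\ge1$, then $\omega_{1/(2L)}(g,\sigma)\le L\sigma\delta^{1-1/q}$.*

*(iii) Conversely, let $q=r=2$. Suppose that, with probability at least $1-\alpha$, an estimator recovers each $g\in\mathcal F$ exactly without noise, and has error at most $L\sigma\sqrt\delta$ at $f=0$ under N($\sigma$) for all $\sigma$. Then $\|g\|\le2L\|g\|_1$ on $\mathcal F$.*

Equivalence of the $L_1$ and $L_2$ norms is a form of the small-ball condition of Mendelson [20]. It is usually assumed for convenience in proofs. Part (iii) shows that, under a finite variance alone, it is necessary for pivotality to be free.

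Skewness is also essential for a price to arise.

**Theorem 4** (Symmetric Errors). *Let $q\ge2$, and restrict N($\sigma$) throughout to errors that are symmetric given $z$. Then Theorems 2 and 3 hold under Condition K alone.*

## 4. Finite-Sample Analysis of Sparse and Smooth Models

In this section $r=q$. Thus $t=1$, and the moment bound is $\mathrm E|\epsilon|^q\le\sigma^q$. The *cosine basis* is $x_1=1$ and $x_j(z)=\sqrt2\cos(\pi(j-1)z)$ for $j\ge2$, with $P$ uniform on $[0,1]$.

### 4.1. Adaptation to Sparsity.

Let $x_1,\dots,x_p$ be orthonormal in $L_2(P)$, with $|x_j|\le\sqrt2$ and $p\ge n\ge8$. Let $c_s(f)$ be the distance from $f$ to the $s$-sparse combinations of these functions. Fix any $H>0$ and put

$$\mathcal E_s(f,\sigma)=c_s(f)+n^{-H}\|f\|+\sigma\sqrt{\frac{s\log p}n}.$$

**Theorem 5** (Optimal Pivotal Rate in Sparse Models). *Let $q\ge2$. There are constants $c,C>0$, depending only on $q$ and $H$, such that the following holds if $\bar s\log p\log n\le cn$.*

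*(i) Known $s$. There are $s$-sparse estimators $\hat f_s$, not using $\sigma$, such that with probability at least $1-1/p$ we have $\|\hat f_s-f\|\le C\mathcal E_s(f,\sigma)$ for all $1\le s\le\bar s$.*

*(ii) Known $\sigma$. An estimator using $\sigma$ has error at most $C\min_{1\le s\le\bar s}\mathcal E_s(f,\sigma)$ with probability at least $1-1/p$.*

*(iii) Neither known. One estimator based on $Cn$ observations satisfies, for all $f$ and all $\sigma\ge0$, with probability at least $1-2/p$,*

$$\|\hat f-f\|\le C\min_{1\le s\le\bar s}\mathcal E_s(f,\sigma)+C\sigma\sqrt{\bar s}\Big(\frac{\log p}n\Big)^{1-1/q}.\tag{4.11}$$

*(iv) Lower bound. Take the cosine basis. Suppose that an estimator has error at most $\|f\|/2$, with probability at least $1-1/p$, at every noiseless $\bar s$-sparse $f$. Then for every $\sigma>0$ there is a noise satisfying N($\sigma$) under which, at $f=0$, with probability greater than $1/p$,*

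$$\|\hat f\|>c\,\sigma\sqrt{\bar s}\Big(\frac{\log p}n\Big)^{1-1/q}.$$

Multiplying the sample size by a constant changes only the constant in (iv). Pivotality is therefore free at all sparsity levels exactly when

$$\bar s\lesssim(n/\log p)^{1-2/q}.$$

Four moments permit $\bar s\lesssim\sqrt{n/\log p}$. With two moments, no rate is gained over fitting the largest model.

### 4.2. Adaptation to Smoothness.

In the cosine basis, let $W(\nu)=\{\sum_j\theta_jx_j:\sum_jj^{2\nu}\theta_j^2\le1\}$. The benchmark is

$$\rho_\nu(\sigma)=\min\{1,(\sigma^2/n)^{\nu/(2\nu+1)}\}+n^{-\nu}.$$

It combines the classical statistical rate [26] with the rate of noiseless recovery; see [13] for rates of this form. For $0<\nu_0\le\nu_1$, define

$$\gamma=\max_{\nu_0\le\nu\le\nu_1}\ \frac{2\nu}{2\nu+1}\Big(\frac1q-\frac\nu{2\nu_1}\Big)_+.\tag{4.12}$$

**Theorem 6** (Exact Exponent for Sobolev Classes). *Let $q\ge2$ and let $n$ be sufficiently large. The constants below depend only on $q,\nu_0,\nu_1$, and $L_n=C(\log n)^C$.*

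*(i) An estimator using $\sigma$ has error at most $L_n\rho_\nu(\sigma)$, with probability at least $1-1/n$, for all $\nu\in[\nu_0,\nu_1]$ and $f\in W(\nu)$.*

*(ii) One estimator has error at most $L_nn^\gamma\rho_\nu(\sigma)$, with probability at least $1-C/n$, for all such $\nu,f$ and all $\sigma\ge0$.*

*(iii) For every estimator there are such $\nu,f,\sigma$, and a noise satisfying N($\sigma$), for which the error exceeds $cn^\gamma\rho_\nu(\sigma)$ with probability greater than $1/8$.*

We have $\gamma=0$ if and only if $\nu_1\le q\nu_0/2$. Thus the number of moments fixes the range of smoothness over which a pivotal estimator can adapt. For $q=2$ this range is a single point.

### 4.3. Extreme Cases: Noiseless and Unbounded Variance.

The proof of Theorem 5(iv) applies to every $q>1$, to every $\bar s$, and to $\alpha=1/8$. An estimator that exactly recovers noiseless $\bar s$-sparse cosine polynomials therefore has error at least $c\sigma\sqrt{\bar s}\,n^{1/q-1}$ at $f=0$, for some admissible noise, with probability greater than $1/8$.

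For $q<2$ and fixed $\sigma$, this error diverges once $\bar s\gg n^{2-2/q}$. In that range, exact recovery and uniform consistency under infinite variance are incompatible.

## 5. Performance of $\sqrt{\text{LASSO}}$ Relative to LASSO

We now turn to a fixed design with $|x_{ij}|\le1$ and $p\ge2$. The errors are independent with mean zero, and $\mathbb E_n[\mathrm E|\epsilon_i|^q]\le\sigma^q$ for some $q\ge2$. Write $X$ for the design matrix, $\|w\|_n^2=\mathbb E_n[w_i^2]$, and $\bar\lambda=\lambda/n$. For $\beta_0$ supported in a set $T$ of size $s\ge1$, let

$$c_s=\|f-X\beta_0\|_n,\qquad\kappa=\inf\Big\{\frac{\sqrt s\,\|Xh\|_n}{\|h_T\|_1}:\ h\ne0,\ \|h_{T^c}\|_1\le3\|h_T\|_1\Big\}.$$

**Theorem 7** (Error and Optimality of $\sqrt{\text{LASSO}}$).

*(i) Fix $\alpha\in(0,1/8]$. There is $C=C(\alpha,q)$ such that, if $\bar\lambda\ge C\sqrt{\log p/n}$ and $\bar\lambda\sqrt s\le\kappa/2$, then with probability at least $1-\alpha$,*

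$$\|X\hat\beta-f\|_n\le C\Big(c_s+\frac{\sigma\bar\lambda\sqrt s}\kappa+\frac{\sigma n^{1/q-1}}{\bar\lambda}\Big).\tag{5.13}$$

*(ii) Let $X$ be the $n\times n$ Walsh–Hadamard matrix, and let $1\le\bar s\le n$. For each $\sigma>0$ there is an admissible noise with the following property. Every estimator that exactly recovers noiseless $\bar s$-sparse signals has error at least $\sigma n^{1/q-1}\sqrt{\bar s}/3$ at $f=0$, with probability at least $1/2$.*

For the design in (ii), $\kappa=1$. By (i), the $\sqrt{\text{LASSO}}$ with $\bar\lambda\le1/2$ is exact up to $\bar s=\lfloor1/(4\bar\lambda^2)\rfloor$. Hence the last term of (5.13) is sharp, and no estimator with the same range of exact recovery can reduce its order.

With $\bar\lambda\asymp\sqrt{\log p/n}$, that term is of order $\sigma n^{1/q-1/2}/\sqrt{\log p}$. The LASSO that knows $\sigma$ has no such term, because Lemma 4 below gives $\|\mathbb E_n[x_i\epsilon_i]\|_\infty\lesssim\sigma\sqrt{\log p/n}$, which is the bound needed in [5]. For $q=2$ and $s=1$, the two rates are $\sigma/\sqrt{\log p}$ and $\sigma\sqrt{\log p/n}$.

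## Appendix A. Probability Inequalities

**Lemma 1** (Two Points). *Let two laws $Q_0,Q_1$ of $(z,y)$ have regression functions $f_0,f_1$ and affinity $\int\sqrt{dQ_0\,dQ_1}\ge1-2\delta$. If $Q_k^n(\|\hat f-f_k\|>e_k)\le\alpha$ for $k=0,1$, then $e_0+e_1\ge\|f_0-f_1\|$.*

*Proof.* Otherwise the two balls are disjoint, which yields a test whose error probabilities sum to at most $2\alpha$. By Le Cam's inequality [26, Lemma 2.3], this sum is at least $\frac12(1-2\delta)^{2n}$. Since $\delta\le1/4$, that exceeds $\frac12e^{-6n\delta}=2\alpha$. ∎

The next two statements are standard; see [14] for the second.

**Lemma 2** (Bernstein). *Let $\bar U$ be the mean of $N$ independent copies of $U$, where $|U-\mathrm EU|\le L$. Each of the events $\pm(\bar U-\mathrm EU)\ge x$ has probability at most $\exp\{-Nx^2/(2\operatorname{Var}U+2Lx/3)\}$.*

**Lemma 3** (Median of Means). *Take $n'$ i.i.d. variables with variance at most $v^2$. If $\alpha'\le1/2$ and $n'\ge C\log(1/\alpha')$, the median of $\lceil8\log(1/\alpha')\rceil$ block means is within $Cv\sqrt{\log(1/\alpha')/n'}$ of the expectation with probability at least $1-\alpha'$.*

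The following lemma combines truncation with the data-dependent symmetrization used in [4].

**Lemma 4** (Self-Normalized Score). *In the setting of Section 5, with probability at least $1-\alpha$,*

$$\|\mathbb E_n[x_i\epsilon_i]\|_\infty\le C\sqrt{\frac{\log p}n}\,\|\epsilon\|_n+C\sigma n^{1/q-1},\qquad C=C(\alpha,q).$$

*Proof.* Let $L=\sigma(4n/\alpha)^{1/q}$ and $\bar\epsilon_i=\epsilon_i1\{|\epsilon_i|\le L\}$. Then $\bar\epsilon=\epsilon$ with probability at least $1-\alpha/4$, and $\mathbb E_n|\mathrm E\bar\epsilon_i|\le\sigma n^{1/q-1}$.

Put $V=\|\bar\epsilon\|_n$ and $v^2=\mathrm EV^2$. Since $\operatorname{Var}(V^2)\le L^2v^2/n$, Chebyshev's inequality gives

$$v\le V+2L/\sqrt{\alpha n}$$

with probability at least $1-\alpha/4$. Choose $V_0$ with $\Pr(V<V_0)\le\alpha/4\le\Pr(V\le V_0)$.

Let $G_j=\mathbb E_n[x_{ij}(\bar\epsilon_i-\mathrm E\bar\epsilon_i)]$, and use primes for an independent copy of the sample. For each $j$, the event $\{V'\le V_0,\ |G_j'|\le v\sqrt{8/(\alpha n)}\}$ has probability at least $\alpha/8$. By symmetry and Hoeffding's inequality,

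$$\Pr\big(|G_j-G_j'|>x(V+V')/\sqrt n\big)\le2e^{-x^2/2}.$$

Independence now gives

$$\Pr\Big(|G_j|>\frac{x(V+V_0)}{\sqrt n}+v\sqrt{\frac8{\alpha n}}\Big)\le\frac{16}\alpha e^{-x^2/2}.$$

Take $x^2=2\log(64p/\alpha^2)$ and a union bound over $j$. Intersecting with $\{V\ge V_0\}$ and the first two events proves the claim. ∎

## Appendix B. Technical Lemmas

**Lemma 5** (Noise That Imitates a Signal). *If $\|m\|_t\le b(\sigma)$, there is a noise satisfying N($\sigma$) with $\Pr(\epsilon\ne m(z))\le2\delta$.*

*Proof.* Assume $m\ne0$ and put $w(z)=\delta|m(z)|^t/\|m\|_t^t$. Where $0<w\le1/2$, let $\epsilon=m$ with probability $1-w$, and $\epsilon=-m(1-w)/w$ with probability $w$. Elsewhere let $\epsilon=0$.

The conditional mean is zero, and $\Pr(\epsilon\ne m)\le2\mathrm Ew=2\delta$. On $\{0<w\le1/2\}$ we have $v^q\le2|m|^qw^{1-q}$. Since $1-t(1-1/q)=t/r$, this gives

$$v\le2|m|^{t/r}\|m\|_t^{1-t/r}\delta^{1/q-1}.$$

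Hence $\|v\|_r\le2\|m\|_t\delta^{1/q-1}\le\sigma$. ∎

In the next two lemmas, $h=g-g'$, $a=\|h\|>0$, and the notation is that of (3.9). Put $m=h-[h]_u$. Then $\|h-m\|=\eta a$, $\|m\|\le a$, and $P(m\ne0)\le\mu\le1$. Hölder's inequality and the bound $h\varphi\ge u\varphi^2$ give

$$D_\eta(h)\le\|m\|_t\le a\mu^{1/t-1/2},\qquad S\ge u\mu=\eta a\sqrt\mu.\tag{B.14}$$

**Lemma 6** (Consequences of Condition K). *Assume Condition K and $\eta\le1/(4A)$. If $a>2A\{R(g,\sigma)+R(g',\sigma)\}$, then*

$$\mu\ge\delta\tag{B.15}$$

*and*

$$\sigma\mu^{-1/r}\le a/\sqrt\delta.\tag{B.16}$$

*Proof.* Consider two laws satisfying N($\sigma$), with regression functions $g'$ and $g'+m$. If their affinity were at least $1-2\delta$, Lemma 1 would give

$$(1-\eta)a\le\|m\|\le A\{R(g',\sigma)+\eta a+R(g,\sigma)\}.$$

This contradicts the hypothesis, because $1-\eta-A\eta\ge1/2$. So every such pair has affinity below $1-2\delta$.

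Without noise, the affinity is at least $1-\mu$. This proves (B.15).

For (B.16), assume $\sigma>0$ and let $L=\sigma\mu^{-1/r}$. In both laws take $\epsilon=L\xi1\{m\ne0\}$, where $\xi$ is independent of $z$ with density $\cos^2(\pi x/2)$ on $[-1,1]$. This noise satisfies N($\sigma$).

The derivative of the square root of this density has squared $L_2$ norm $\pi^2/4$. A shift by $x$ therefore reduces the affinity by at most $\pi^2x^2/8$. Thus $2\delta<\pi^2a^2/(8L^2)$, which implies (B.16). ∎

We use one further inequality:

$$b(\sigma)\le a\mu^{1/t-1/2}.\tag{B.17}$$

**Lemma 7** (The Test). *Let the noise satisfy N($\sigma$), and assume (B.15) and (B.17). For $\Lambda=\Lambda(\eta,q)$ large enough, each of the following holds with probability at least $1-\exp\{-N\delta/(76\Lambda)\}$.*

*(a) If $\|f-g\|\le\eta a/8$, then $g$ wins in (3.10).*

*(b) If $\|f-g'\|\le\eta a/8$ and (B.16) holds, then $g'$ wins.*

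*If $q\ge2$ and the noise is conditionally symmetric, (B.17) is not needed.*

*Proof.* Write $W=(y-g')\varphi=Z+\zeta$, where $Z=(f-g')\varphi$ and $\zeta=\epsilon\varphi$. Let

$$\psi=[W]_\tau,\qquad U=\psi+\psi^2/\tau,\qquad V=\mathrm E\psi^2/\tau.$$

*Step 1 (Moments).* In both cases $\|Z\|\le2a$. By (B.14) and (B.15),

$$\mathrm EZ^2\le\frac{4S^2}{\eta^2\delta}=\frac{4S\tau}{\eta^2\Lambda}.\tag{B.18}$$

Since $|\varphi|\le1$ and $0\le1/q-1/r=1-1/t\le1/2$, Hölder's inequality gives $(\mathrm E|\zeta|^q)^{1/q}\le\sigma\mu^{1-1/t}$. By (B.17) and (B.14), this is at most $(2S/\eta)\delta^{1/q-1}$. Hence

$$\mathrm E|\zeta|^q\le(2/\eta)^q\Lambda^{1-q}S\tau^{q-1}.\tag{B.19}$$

Also $|W-\psi|\le(|Z|-\tau/2)_++(|\zeta|-\tau/2)_+$. For large $\Lambda$ it follows that

$$|\mathrm EW-\mathrm E\psi|\le2\mathrm EZ^2/\tau+(2/\tau)^{q-1}\mathrm E|\zeta|^q\le S/16.\tag{B.20}$$

*Step 2 (Mean in case (a)).* By Cauchy–Schwarz and (B.14), $\mathrm EW\ge S-\eta a\sqrt\mu/8\ge7S/8$. Together with (B.20), this gives

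$$\mathrm EU\ge3S/4+V/2.\tag{B.21}$$

For symmetric noise we can avoid (B.19). The quantity $([Z+\zeta]_\tau+[Z-\zeta]_\tau)/2$ lies between $0$ and $Z$, and equals $Z$ unless one of the two terms is truncated. Since $\Pr(|W|>\tau)\le V/\tau$,

$$|\mathrm EW-\mathrm E\psi|\le2\mathrm E[|Z|1\{|W|>\tau\}]\le2\sqrt{\mathrm EZ^2\,V/\tau}\le V/2+2\mathrm EZ^2/\tau.$$

So (B.21) follows from (B.18) alone.

*Step 3 (Mean in case (b)).* Now $\mathrm EW\le S/8$. If $q<2$, then

$$\mathrm E\psi^2\le2\mathrm EZ^2+2\tau^{2-q}\mathrm E|\zeta|^q\le S\tau/16$$

for large $\Lambda$, and (B.20) applies.

If $q\ge2$, Hölder's inequality and (B.16) give

$$\mathrm E\zeta^2\le\sigma^2\mu^{1-2/r}\le a^2\mu/\delta\le S\tau/(\eta^2\Lambda).$$

Thus $\mathrm E\psi^2\le\mathrm EW^2\le S\tau/16$ and $|\mathrm EW-\mathrm E\psi|\le\mathrm EW^2/\tau\le S/16$. This argument does not use (B.17).

In either case, $V\le S/16$ and $\mathrm EU\le S/4$.

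*Step 4 (Concentration).* We have $|U|\le2|\psi|\le2\tau$ and $\operatorname{Var}U\le4\tau V$. An error requires a deviation of at least $x=S/4+V/2$ in case (a), and $x=S/4$ in case (b). In both cases $V\le2x$. By Lemma 2, the error probability is at most

$$\exp\{-Nx/(19\tau)\}\le\exp\{-N\delta/(76\Lambda)\}.\qquad∎$$

## Appendix C. Proofs of Section 3

*Proof of Theorem 1.* (i) Apply Lemma 5 to $m=f_1-f_0$. The law of $(z,f_0(z)+\epsilon)$ is within total variation distance $2\delta$ of the law of $(z,f_1(z))$. Their affinity is therefore at least $1-2\delta$, and Lemma 1 applies.

(ii) Let $a=\|g'-g\|$, and choose $m$ with $\|g'-g-m\|\le\eta a$ and $\|m\|_t\le b(\sigma)$. Apply (i) with $f_0=g$ and $f_1=g+m$ to get

$$(1-\eta)a\le\|m\|\le AR(g,\sigma)+A\{\eta a+R(g',0)\}.$$

The claim follows because $1-\eta-A\eta\ge1/2$. ∎

*Proof of Theorem 2.* Let $j^*$ attain the minimum in the theorem, and let $E^*$ be its value. Put $C_0=\max\{2K,8/\eta\}$.

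Consider an opponent $g_l$ at distance $a>C_0E^*$ from $g_{j^*}$. Then $\sigma\in I_{j^*}$ and $\|f-g_{j^*}\|\le\eta a/8$. If $I_l$ is empty, $g_{j^*}$ wins.

Otherwise label the pair $g,g'$ as in Section 3.2. Zero belongs to both intervals, so Lemma 6 at level zero gives (B.15). The level $\sigma$ belongs to the larger interval, so

$$a>K\{R(g,\sigma)+R(g',0)\}.$$

Condition PIV implies $D_\eta(h)>b(\sigma)$, and (B.14) gives (B.17).

If $g_{j^*}=g$, Lemma 7(a) applies. If $g_{j^*}=g'$, then $\sigma$ belongs to both intervals. Lemma 6 then gives (B.16), and Lemma 7(b) applies.

By a union bound, $d_{j^*}\le C_0E^*$ with probability at least $1-Me^{-cN\delta}$. If $\hat\jmath\ne j^*$, one of the two functions beats the other. Therefore

$$\|g_{\hat\jmath}-g_{j^*}\|\le\max\{d_{\hat\jmath},d_{j^*}\}\le C_0E^*,$$

and the triangle inequality completes the proof. ∎

*Proof of Theorem 3.* On the first $n$ observations, compute the estimator $\hat f_j$ given by Condition K at level $\sigma_j$. Choose $g_j\in\mathcal F$ with

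$$\|\hat f_j-g_j\|+R(g_j,\sigma_j)\le2B(\hat f_j,\sigma_j).$$

The function $B(\cdot,\sigma_j)$ is either 1-Lipschitz or identically infinite. So under N($\sigma_j$), with probability at least $1-\alpha$,

$$\|g_j-f\|+R(g_j,\sigma_j)\le3\|\hat f_j-f\|+2B(f,\sigma_j)\le(3A+2)B(f,\sigma_j).$$

Conditionally on these observations, apply Theorem 2 to $g_1,\dots,g_J$ with $N=\lceil\log(J/\alpha)/(c\delta)\rceil$ new observations. The lower bound on $\delta$ after (2.4) gives the stated sample size. ∎

*Proof of Theorem 4.* Use the rule with $\eta=1/(4A)$ and $K=2A$. The noises constructed in Lemma 6 are symmetric, so that lemma remains valid. Condition PIV entered the proof of Theorem 2 only through (B.17), which Lemma 7 does not need here. ∎

*Proof of Corollary 1.* The remainder $R+\omega_\eta$ satisfies Condition K because it is at least $R$. It satisfies PIV($\eta,1$) by the definition of $\omega_\eta$. The converse follows from Theorem 1(ii). ∎

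*Proof of Corollary 2.* In (i), $t=2$ and $D_{1/2}(h)=\|h\|/2$. In (ii), for $\eta=1/(2L)$,

$$D_\eta(h)\ge\|h\|_1-\eta\|h\|\ge\|h\|/(2L).$$

For (iii), choose $\sigma$ with $b(\sigma)=\|g\|_1$. Theorem 1(i) gives $\|g\|\le L\sigma\sqrt\delta=2L\|g\|_1$. ∎

## Appendix D. Proofs of Section 4

*Proof of Theorem 5.* Set $\alpha=1/p$, so that $\delta\asymp\log p/n$.

*Step 1 (Known $s$).* Let $\theta_j=\int fx_j\,dP$, and let $\mathcal H_s$ keep the $s$ largest coordinates of a vector in absolute value. For any vector $e$,

$$\|f-x'\mathcal H_s(\theta+e)\|\le c_s(f)+3\sqrt s\,\|e\|_\infty.\tag{D.22}$$

Indeed, let $\hat T$ and $T$ be the sets kept from $\theta+e$ and $\theta$. Then $\|\theta_{T\setminus\hat T}\|_2\le\|\theta_{\hat T\setminus T}\|_2+2\sqrt s\|e\|_\infty$, and the error on $\hat T$ is at most $\sqrt s\|e\|_\infty$.

Start from $\beta=0$. Given $\beta$ and $n'$ new observations, estimate each

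$$\theta_j-\beta_j=\mathrm E[x_j(y-x'\beta)]$$

by Lemma 3 with $\alpha'=p^{-4}$. Add these estimates to $\beta$ and apply $\mathcal H_s$. If $E=\|f-x'\beta\|$, each variance is at most $2(\sigma^2+E^2)$. By (D.22), the new error is at most

$$c_s(f)+C\sqrt{s\log p/n'}\,(\sigma+E).$$

Run $k=\lceil H\log_2n\rceil$ rounds with $n'=\lfloor n/(2k)\rfloor$. The condition on $\bar s$ makes the factor multiplying $\sigma+E$ at most $1/2$. After these rounds,

$$E\le2c_s(f)+\sigma+n^{-H}\|f\|.$$

One more round on the remaining observations gives the bound in (i). A union bound over coordinates, rounds and values of $s$ costs at most $p^3\alpha'=1/p$.

*Step 2 (Known $\sigma$).* We use Lepski's method [17]. Write $\mathcal E_s=a_s+v_s$, where $v_s=\sigma\sqrt{s\log p/n}$ and $a_s$ is nonincreasing. With $C$ from (i), let $\hat s$ be the smallest $s$ such that

$$\|\hat f_s-\hat f_k\|\le4Cv_k\quad\text{for all }s\le k\le\bar s.$$

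Let $s^*$ be the smallest $s$ with $a_s\le v_s$, or $\bar s$ if there is none. On the event in (i), $\hat s\le s^*$, so $\|\hat f_{\hat s}-f\|\le5C\mathcal E_{s^*}$.

For $s>s^*$ we have $\mathcal E_{s^*}\le2v_s$. For $s<s^*$ we have $a_s\ge a_{s^*}$ and $a_s\ge v_{s^*-1}\ge v_{s^*}/\sqrt2$. Hence $\mathcal E_{s^*}\le3\min_s\mathcal E_s$, which proves (ii).

*Step 3 (Neither known).* Let $\mathcal F$ consist of the $\bar s$-sparse functions. For $g=x'\beta$ put

$$R(g,\sigma)=\sigma\sqrt{(\|\beta\|_0\vee1)\delta}+n^{-H}\|g\|+\sigma\sqrt{\bar s}\,\delta^{1-1/q}.$$

Condition K follows from Step 2.

If $h=g-g'$ with $g,g'\in\mathcal F$, then $\|h\|_\infty\le2\sqrt{\bar s}\|h\|$. So $\|h-m\|\le\|h\|/2$ implies

$$\|h\|^2/2\le\int hm\,dP\le2\sqrt{\bar s}\,\|h\|\,\|m\|_1.$$

Thus $\|h\|\le4\sqrt{\bar s}D_{1/2}(h)$, and PIV($1/2,2$) holds. Apply Theorem 2 to $\hat f_1,\dots,\hat f_{\bar s}$ with $Cn$ new observations. These candidates do not depend on $\sigma$, so (4.11) holds for all $\sigma\ge0$.

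*Step 4 (Lower bound).* The Fejér kernel

$$F_k(z)=1+2\sum_{j=1}^{k-1}(1-j/k)\cos(\pi jz)$$

is nonnegative and lies in the span of $x_1,\dots,x_k$. It satisfies

$$\|F_k\|_1=1,\qquad\|F_k\|^2=\frac{2k^2+1}{3k}\ge\frac{2k}3.\tag{D.23}$$

Apply Theorem 1(i) with $f_0=0$, $f_1=b(\sigma)F_{\bar s}$ and $e_1=\|f_1\|/2$. It gives $e_0\ge\|f_1\|/2>\sigma\sqrt{\bar s}\,\delta^{1-1/q}/5$, which proves (iv). ∎

*Proof of Theorem 6.* In Steps 1 and 2, take $p=n$, $\alpha=1/n$, $H=\nu_1$ and $\bar s=\lfloor cn/\log^2n\rfloor$.

*Step 1 (Known $\sigma$).* If $g\in W(\nu)$, then $c_s(f)\le\|f-g\|+s^{-\nu}$. For $\sigma\le\sqrt n$, use Theorem 5(ii) and evaluate its bound at

$$s=\min\{\bar s,\lceil(n/\sigma^2)^{1/(2\nu+1)}\rceil\}.$$

For $\sigma>\sqrt n$, use $\hat f=0$. In both cases, with probability at least $1-1/n$,

$$\|\hat f-f\|\le C\|f-g\|+L_n\rho_\nu(\sigma)\tag{D.24}$$

for all $\nu\in[\nu_0,\nu_1]$ and $g\in W(\nu)$. This proves (i).

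*Step 2 (Unknown $\sigma$).* Let $\mathcal F=W(\nu_0)$, and let $\nu(g)$ be the largest $\nu\le\nu_1$ with $g\in W(\nu)$. Put

$$R(g,\sigma)=L_nn^\gamma\rho_{\nu(g)}(\sigma).$$

Condition K follows from (D.24). We verify Condition PIV with $\eta=1/2$.

Let $\nu=\nu(g)$, $\nu'=\nu(g')$ and $\underline\nu=\min\{\nu,\nu'\}$. Put $a=\|g-g'\|$, and suppose that $D_{1/2}(g-g')\le b=b(\sigma)$. Projection on $x_1,\dots,x_k$ gives

$$a\le a/2+\sqrt{2k}\,b+2(k+1)^{-\underline\nu}\qquad(k\ge0).$$

If $b=0$ then $a=0$. Otherwise take $k=\lfloor b^{-2/(2\underline\nu+1)}\rfloor$. With $w=\sigma/\sqrt n$, we obtain

$$a\le7b^{2\underline\nu/(2\underline\nu+1)}\le C\log n\cdot\Phi(w),\qquad\Phi(w)=\big(wn^{1/q-1/2}\big)^{2\underline\nu/(2\underline\nu+1)}.$$

If $w\ge1$, then $a\le2\le2\rho_\nu(\sigma)$. If $w<1$ and $\nu\le\nu'$, then $\Phi(w)\le\rho_\nu(\sigma)$ because $q\ge2$.

It remains to consider $w<1$ and $\nu'<\nu$. Define $w_*$ by $w_*^{2\nu/(2\nu+1)}=n^{-\nu'}$. Then

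$$\Phi(w_*)=n^{-\nu'}\,n^{\frac{2\nu'}{2\nu'+1}\left(\frac1q-\frac{\nu'}{2\nu}\right)}\le n^{\gamma-\nu'}.\tag{D.25}$$

For $w\le w_*$, this gives $\Phi(w)\le n^\gamma\rho_{\nu'}(0)$. For $w\ge w_*$,

$$\Phi(w)\le\Phi(w_*)(w/w_*)^{2\nu/(2\nu+1)}\le n^\gamma\rho_\nu(\sigma).$$

Hence (3.8) holds.

Apply Theorem 3 to the levels $2^jn^{-\nu_1}$, $j\ge0$, up to the first one that exceeds $\sqrt n$. There are $O(\log n)$ of them. Below this range, $\rho_\nu(\sigma)\asymp n^{-\nu}$, so the lowest level suffices. Above it, the error is at most $2$ because the estimator lies in $\mathcal F$. Replacing $n$ by a constant fraction of $n$ proves (ii).

*Step 3 (Lower bound).* Take $\alpha=1/8$, so that $\delta\asymp1/n$. If $\gamma=0$, the claim follows from the classical lower bound under Gaussian errors with fixed variance [26].

Suppose $\gamma>0$, and let $\nu'$ attain the maximum in (4.12). Choose $\sigma$ such that $(\sigma^2/n)^{\nu_1/(2\nu_1+1)}=n^{-\nu'}$. Then $b(\sigma)\le1$, $\rho_{\nu_1}(\sigma)\le2n^{-\nu'}$ and $\rho_{\nu'}(0)=n^{-\nu'}$. Set

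$$k=\big\lceil(2/b(\sigma))^{2/(2\nu'+1)}\big\rceil,\qquad f_1=k^{-\nu'}F_k/\|F_k\|.$$

Then $f_1\in W(\nu')$, and $\|f_1\|_1\le b(\sigma)$ by (D.23). The computation in (D.25), with $\nu=\nu_1$, gives

$$\|f_1\|=k^{-\nu'}\ge c\,b(\sigma)^{2\nu'/(2\nu'+1)}\ge c'n^{\gamma-\nu'}.$$

Theorem 1(i), with $f_0=0\in W(\nu_1)$, proves (iii). ∎

## Appendix E. Proofs of Section 5

*Proof of Theorem 7.*

*Step 1 (Decomposition of the residual).* By Lemma 4 and Markov's inequality, with probability at least $1-\alpha$,

$$\|\epsilon\|_n\le C\sigma,\qquad\|\mathbb E_n[x_i\epsilon_i]\|_\infty\le\frac{\bar\lambda}{16}\|\epsilon\|_n+b_0,\qquad b_0=C\sigma n^{1/q-1}.$$

Let $u=y-X\beta_0$. If $\|\epsilon\|_n\ge\max\{2c_s,16b_0/\bar\lambda\}$, put $\xi=\epsilon$. Otherwise put $\xi=0$. In both cases,

$$\|\mathbb E_n[x_i\xi_i]\|_\infty\le\frac{\bar\lambda}4\|u\|_n,\qquad\|u-\xi\|_n\le3c_s+\frac{16b_0}{\bar\lambda}.\tag{E.26}$$

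*Step 2 (Upper bound).* Put $h=\hat\beta-\beta_0$, $E=\|Xh\|_n$, $\varrho=\bar\lambda\sqrt s/\kappa\le1/2$ and $w=\frac23\bar\lambda\|h_{T^c}\|_1$. The definition of $\kappa$ gives

$$\|h_T\|_1\le\sqrt sE/\kappa+\|h_{T^c}\|_1/3.$$

Hence $\bar\lambda\|h\|_1\le\varrho E+2w$. Optimality in (1.2) gives $0\le\|u-Xh\|_n\le\|u\|_n+\varrho E-w$, so

$$\|u-Xh\|_n^2\le(\|u\|_n+\varrho E)^2-w\|u\|_n.$$

By (E.26),

$$2\mathbb E_n[u_ix_i'h]\le\tfrac12\|u\|_n(\varrho E+2w)+2\|u-\xi\|_nE.$$

Insert both bounds in the identity $E^2=\|u-Xh\|_n^2-\|u\|_n^2+2\mathbb E_n[u_ix_i'h]$. This yields

$$(1-\varrho^2)E^2\le\tfrac52\varrho\|u\|_nE+2\|u-\xi\|_nE.$$

Thus $E\le4\varrho\|u\|_n+3\|u-\xi\|_n$. Since $\|u\|_n\le c_s+C\sigma$, (5.13) follows.

*Step 3 (Lower bound).* Let $k$ be the largest power of two not exceeding $\bar s$. The sum of $k$ Walsh columns forming a subgroup equals $k1_I$, where $|I|=n/k$. Put

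$$b_1=\sigma n^{1/q-1}/2,\qquad g=b_1k1_I,\qquad\pi_0=k/(2n).$$

The vector $g$ is $k$-sparse in the design, and $\|g\|_n=b_1\sqrt k$.

For $i\in I$, independently let $\epsilon_i=g_i$ with probability $1-\pi_0$, and $\epsilon_i=-g_i(1-\pi_0)/\pi_0$ with probability $\pi_0$. Let $\epsilon_i=0$ outside $I$. These errors have mean zero, and

$$\mathbb E_n[\mathrm E|\epsilon_i|^q]\le\frac2k(b_1k)^q\pi_0^{1-q}=\sigma^q.$$

At $f=0$ we have $y=g$ with probability at least $1-\pi_0|I|=1/2$. On this event an estimator with exact recovery returns $g$. Its error is then $b_1\sqrt k\ge\sigma n^{1/q-1}\sqrt{\bar s}/3$. ∎
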